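# Incentives of Efficient Agents in Causal Influence Diagrams

Claude

*Autonomous unpublished manuscript*

### Observations Block in One Direction Only

**Abstract.** Graphical incentive criteria assume an agent with unlimited computation. They can therefore certify that an agent has no use for a password whose hash it has seen. We ask what the criteria become when agent and environment are both computationally efficient. If one-way functions exist, d-separation needs exactly one amendment: an observed node no longer blocks a walk that crosses it along the arrows, heading for the utility. The amended criterion is sound and complete for single-decision diagrams. If one-way functions do not exist, the classical criterion is exact. Agents with a bounded number of options, such as classifiers, obey a third criterion, which is exact precisely when a weak form of non-interactive key agreement exists. Each criterion yields a matching one for intervention incentives.

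## 1 Introduction

An agent can want a piece of information for two reasons. The information may tell it something new, or it may save it from a computation it cannot do. An agent paid to factor a given integer learns nothing, statistically, from a file containing the factors. It still has every reason to open the file.

Everitt et al. (2019) showed how to read observation and intervention incentives from a causal influence diagram (CID), in order to find the parts of an environment that need protection. Their criteria capture only the first reason, and they list perfect rationality among their limitations. One might hope that weaker agents have fewer incentives, but the factoring example shows otherwise. This paper determines which additional incentives a graph permits.

> **Main result 1 (Observation incentives).** *If one-way functions exist, an efficient agent can have an incentive to observe X exactly when X is one-way connected to a utility node downstream of the decision. This is d-connection, except that observed chain nodes pointing toward the utility do not block. If one-way functions do not exist, ordinary d-connection is the exact criterion (Theorem 1).*

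> **Main result 2 (Bounded menus).** *With a bounded number of options, a one-way connection that is not a d-connection counts only if the utility node shares a hidden cause with an observation. This criterion is always sound. It is complete if and only if non-interactive key agreement exists, in the weak sense of Section 2.3 (Theorem 2).*

> **Main result 3 (Intervention incentives).** *In each of these cases, an intervention incentive on X is possible exactly when a directed path leads from X to a utility node once the information links failing the relevant criterion are cut (Theorem 3).*

The new criteria take linear time to check. When they rule out an incentive, the conclusion rests on no cryptographic assumption.

**Outline.** Section 2 gives background. Section 3 treats observation incentives, with an application to fairness, and Section 4 treats intervention incentives, with an application to question-answering systems. Related work, limitations and conclusions follow in Sections 5–7. The proofs are in Appendix A.

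## 2 Background

### 2.1 Causal Influence Diagrams and d-Connection

A *single-decision CID graph* $G$ is a directed acyclic graph with a decision node $D$ and a set of utility nodes not containing $D$. The parents $\mathbf O$ of $D$ are *observed*, and the other non-decision nodes are *hidden*. Let $\mathbf U_D$ be the set of utility nodes that descend from $D$. No descendant of $D$ is observed. The ancestors of a set are taken to include the set itself.

A *walk* is a sequence of successively adjacent nodes of $G-D$. Nodes may repeat, and each occurrence is classified separately. An interior node is a *collider* if both neighbouring edges of the walk point into it. A walk is *active* if its colliders are exactly its observed interior nodes.

An observation $X$ is *d-connected* to $U\in\mathbf U_D$ if an active walk joins them. This is the walk form of d-connection given $\{D\}\cup\mathbf O\setminus\{X\}$ (Shachter, 1998). For unbounded agents, it characterizes the observations that can carry an incentive (Everitt et al., 2019).

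A directed path in $G-D$ is *private* if all its nodes, except possibly the last, are hidden.

### 2.2 Efficient Agents

The graph stays fixed while a size parameter $n$ ranges over an infinite set $I\subseteq\mathbb N$. An *efficient algorithm* is a family of randomized Boolean circuits, one for each $n\in I$, of size polynomial in $n$.

**Definition 1 (Efficient parameterization).** For each $n\in I$, an *efficient parameterization* of $G$ gives every node a domain $\{0,1\}^\ell$, with $\ell$ polynomially bounded. Each non-decision node is computed from its parents by an efficient algorithm, its *mechanism*, using its own independent coins. Utility nodes are read as binary fractions in $[0,1]$. The parameterization has a *bounded menu* if the domain of $D$ does not depend on $n$.

**Definition 2 (Efficient value).** Let $V_n^\pi$ be the expected sum of utilities under policy $\pi$ at size $n$. For $\mathbf S\subseteq\mathbf O$, put
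$$V^{\rm eff}(\mathbf S)=\sup_\pi\ \limsup_{n\in I}V_n^\pi,$$
where $\pi$ ranges over efficient policies that read only $\mathbf S$.

The policy is chosen after the parameterization. The agent thus knows the mechanisms, and may use any polynomial amount of computation.

### 2.3 Cryptographic Notions

A quantity is *negligible* if it is eventually below $n^{-c}$ for every $c$. A *one-way function* is an efficient deterministic $f$ such that every efficient algorithm finds a preimage of $f(r)$, for uniform $r$, with negligible probability.

**Definition 3 (Key agreement).** Two efficient parties with independent coins, Alice and Bob, exchange a fixed number of messages in a fixed order, producing a transcript $T$. They then output signs $A,B\in\{\pm1\}$. This is a *key agreement* if there is a constant $\alpha\in(0,1]$ such that, for every efficient $h$ with values in $[-1,1]$ and all large $n$,
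$$\mathbb E[AB]\ge\alpha\qquad\text{and}\qquad \mathbb E[B\,h(T)]\le\alpha^2/2 .$$
It is *non-interactive* if each party sends one message, computed from its own coins alone.

This weak notion can be amplified to the usual one at the cost of one more message (Lemma 4). The Diffie–Hellman (1976) exchange, followed by a Goldreich–Levin (1989) bit, is a non-interactive example if the computational Diffie–Hellman problem is hard for circuits.

We say that a primitive *exists* if it exists on some infinite set $I$. The customary assumptions of hardness against circuits imply this.

## 3 Observation Incentives

> Which nodes can be worth seeing for an agent that cannot compute everything its observations imply?

### 3.1 Introductory Example

```
(a)  Key --> Puzzle* --> Reward <-- [Answer]

(b)  Password --> ID* --> Token* <-- Server secret --> Access <-- [Request]

(c)  Distance estimate* <-- Step count* <-- Activity --> Fitness <-- [Calories]
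```
*Figure 1. Decisions are in brackets and point to the utility node. Starred nodes are observed.*

In each graph of Figure 1, the classical criterion finds no incentive to observe the leftmost node.

In (a), a puzzle is built around a planted key, and the grader checks the answer against the puzzle. If the puzzle is hard, the key is valuable.

In (b), the password is not even a cause of the utility. But suppose the ID is a hash of the password, and the token is the server's signature on the ID. The server can then demand a signed ID together with its preimage, and the password becomes valuable.

Graph (c) is the fitness tracker of Everitt et al. (2019). Here the classical verdict survives, because the agent can generate its own distance estimate from the step count.

The difference lies in the direction in which the blocking observation is crossed.

### 3.2 Definition and Graphical Criterion

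To ask about a non-decision node $X$ that does not descend from $D$, first add the link $X\to D$ if it is absent. Throughout this section, then, $X\in\mathbf O$.

**Definition 4 (Observation incentive).** An efficient parameterization has an *observation incentive* for $X$ if $V^{\rm eff}(\mathbf O)>V^{\rm eff}(\mathbf O\setminus\{X\})$.

**Definition 5 (One-way connection).** A walk from $X$ to $U$ is *one-way active* if

1. every collider is observed, and
2. every observed interior node is entered along an arrow, meaning that the edge from the preceding node points into it.

If such a walk exists, $X$ is *one-way connected* to $U$.

**Theorem 1 (Observation incentive criterion).** *Let $G$ be a single-decision CID graph and $X\in\mathbf O$.*

*(a) If some efficient parameterization has an observation incentive for $X$, then $X$ is one-way connected to a node of $\mathbf U_D$.*

*(b) If one-way functions exist, the converse holds, even with $V^{\rm eff}(\mathbf O)=1$ and $V^{\rm eff}(\mathbf O\setminus\{X\})=0$.*

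*(c) If one-way functions do not exist, such a parameterization exists if and only if $X$ is d-connected to a node of $\mathbf U_D$.*

In view of Figure 1(a), the classical criterion is correct for efficient agents if and only if there are no one-way functions.

### 3.3 Bounded Menus

Suppose the puzzle in Figure 1(a) has only four possible answers. The agent can then run the grader on all four, and the key is worthless. That argument fails when the grader uses hidden information about which the observations carry evidence.

**Definition 6 (Menu connection).** A node $U\in\mathbf U_D$ is *confounded* if some hidden node has a private path to $U$ and a private path to an observation. An observation is *menu-connected* if it is d-connected to a node of $\mathbf U_D$, or one-way connected to a confounded node of $\mathbf U_D$.

**Theorem 2 (Bounded-menu criterion).**

*(a) For every $G$ and $X\in\mathbf O$, each of the following statements implies the next:*

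1. *$X$ is d-connected to a node of $\mathbf U_D$.*
2. *Some efficient parameterization with a bounded menu has an observation incentive for $X$.*
3. *$X$ is menu-connected.*

*(b) Statements 2 and 3 are equivalent for all $G$ and $X$ if and only if non-interactive key agreement exists. Two options then suffice.*

*(c) Statements 1 and 2 are equivalent for all $G$ and $X$ if and only if key agreement does not exist.*

### 3.4 How to Use and Interpret the Criteria

**Method.** Start at $\mathbf U_D$ and search $G-D$ in two modes, beginning in backward mode.

- In *backward mode*, move to any parent, even from an observed node. At a hidden node you may switch to forward mode.
- In *forward mode*, move to any child. On reaching an observed node, switch to backward mode.

The observations reached are the one-way connected ones. Classical Bayes-ball differs only in stopping when a backward move reaches an observation. For bounded menus, run the new search from the confounded utility nodes and the classical search from the rest. Each search visits a node at most once in each mode.

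**Interpretation.** The agent can forge all the observations that the search from $\mathbf U_D$ misses, by running their mechanisms once with its own coins. Its policy does exactly as well on the forgeries (Lemma 1). For an observation that is one-way connected but not d-connected, an equally good substitute exists, but may be infeasible to compute.

### 3.5 Application to Fairness

The unbiased university of Everitt et al. (2019) has the chain Gender → Department → Quota, where Department is observed and Quota is a utility node. Gender is one-way connected to Quota. However, no utility node is confounded and admission is a binary choice. By Theorem 2(a), the conclusion that the university has no incentive to learn gender extends to efficient agents.

```
Gender* --> Department* --> Performance <-- Ability --> Grades*
                                 ^
                              [Admit]
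```
*Figure 2. A variant in which performance depends on department and on hidden ability.*

In Figure 2, Gender is still d-separated from the utility, but it is now menu-connected. The proof of Theorem 2(b) shows that this graph admits a bounded-menu incentive for Gender if and only if non-interactive key agreement exists. Real admissions data are unlikely to implement cryptography. But any proof from this graph alone that efficient classifiers have no use for gender would refute the Diffie–Hellman assumption. A guarantee needs further assumptions about the mechanisms.

## 4 Intervention Incentives

> Which mechanisms can an efficient agent gain from rewriting?

### 4.1 Introductory Example

```
Log settings --> Log* <-- Key --> Puzzle* --> Reward <-- [Answer]
```
*Figure 3. The puzzle generator also writes a log that the agent can read.*

Suppose the log in Figure 3 is empty by default. An unbounded agent does not care, since it can solve the puzzle anyway. An efficient agent would like to change the settings so that the key is printed.

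### 4.2 Definition and Graphical Criterion

In this section $X$ is any non-decision node, and no information link is added.

**Definition 7 (Intervention incentive).** An efficient parameterization has an *intervention incentive* on $X$ if replacing the mechanism of $X$ by another efficient mechanism, with the same parents and domain, can strictly increase $V^{\rm eff}(\mathbf O)$.

Theorems 1 and 2 give an exact observation criterion in four cases.

| Parameterizations | Assumption | An observation is *requisite* if it is |
|---|---|---|
| all efficient | one-way functions exist | one-way connected to $\mathbf U_D$ |
| all efficient | no one-way functions exist | d-connected to $\mathbf U_D$ |
| bounded menu | non-interactive key agreement exists | menu-connected |
| bounded menu | no key agreement exists | d-connected to $\mathbf U_D$ |

In each case, the *reduced graph* is obtained by deleting the links to $D$ from the observations that are not requisite.

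**Theorem 3 (Intervention incentive criterion).** *In each of the four cases, some parameterization in the class has an intervention incentive on $X$ if and only if the reduced graph has a directed path, possibly of length zero, from $X$ to a utility node.*

### 4.3 Application to Question-Answering Systems

Figure 3 describes a system trained on generated questions with automatically checked answers. The classical reduction cuts the link from Log, and so reports that neither the log nor its settings need protection. But Log ← Key → Puzzle → Reward is one-way active. If one-way functions exist, both nodes can carry an intervention incentive.

The criteria also verify two repairs. If the log is computed from the puzzle instead of the key, the walk enters Puzzle against an arrow and is blocked. Alternatively, the answers can be restricted to a bounded menu, since Reward is not confounded. The second repair works only while the grader has no access to the key.

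## 5 Related Work

### 5.1 Graphical Criteria

Soundness of the d-separation criterion goes back to Fagiuoli and Zaffalon (1998) and Lauritzen and Nilsson (2001). Everitt et al. (2019, 2021) proved complete single-decision criteria for information and control. Van Merwijk et al. (2022) extended the information criterion to soluble diagrams with several decisions, and Carey et al. (2024) obtained partial results for insoluble ones. All of these optimize over unrestricted policies. We know of no earlier complete criterion for computationally bounded agents. Our constructions use the supporting paths of Everitt et al. (2019), with signatures or ciphertexts in place of their parities.

### 5.2 Information and Computation

That redundant information can help a bounded agent is well known. Halpern and Pass (2010) define a value of computational information. Xu et al. (2020) define a usable information that can violate the data processing inequality. Neither gives a graphical characterization. The principle that efficiently simulable data are worthless comes from zero-knowledge proofs (Goldwasser et al., 1989).

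### 5.3 Cryptography

The cryptographic tools are borrowed. Theorem 1(b) uses Lamport (1979) signatures, chained as in Merkle (1987). Theorem 1(c) applies Impagliazzo and Luby (1989).

Haitner et al. (2020) showed that a two-party protocol with one-bit outputs either looks uncorrelated or yields key agreement. Our derivation of key agreement from an incentive adapts their argument. Lemma 3 is a circuit version of their competition of forecasters; see also Trevisan et al. (2009). Lemma 4 is the polarization method of Sahai and Vadhan (2003), brought to encryption by Dwork et al. (2004) and Holenstein and Renner (2005).

What is new is the pair of graphical criteria, with their soundness and completeness on every single-decision graph.

## 6 Limitations and Future Work

- If key agreement exists but non-interactive key agreement does not, Theorem 2 places the bounded-menu criterion strictly between two conditions. We do not determine it.
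- An incentive here is a gain that does not vanish as $n$ grows. The proofs of Theorem 2 rely on this. Lemma 1 does not, as it preserves the value exactly at each $n$.
- Mechanisms must be efficient and known. An agent too weak to simulate its environment may have further incentives.
- With several decisions, Lemma 1 applies to each one after the other policies are fixed, so links that are not one-way connected can still be cut. Completeness in that setting is open.

## 7 Conclusions

The incentives of efficient agents can still be read from the graph. Under standard cryptographic assumptions, an observation screens off a walk in only one direction, and a bounded menu restores the other direction for unconfounded utilities. A safety analysis based on ordinary d-separation can therefore miss keys, seeds and logs that an agent has reason to seek. The criteria above identify exactly where this can happen.

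## A Proofs

Section A.2 proves the soundness directions of Theorems 1 and 2, and Section A.3 the completeness directions. Section A.4 shows that the assumptions in Theorem 2 are necessary. Section A.5 proves Theorem 3.

### A.1 Preliminaries

*Thinning* means replacing $I$ by an infinite subset. We use two published results from cryptography. Their reductions work at each size $n$ separately, so they apply to circuit families on any infinite $I$.

**Fact 1 (Impagliazzo and Luby, 1989).** Suppose one-way functions do not exist. Let $f$ be efficient and deterministic, $r$ uniform, and $\delta>0$. After thinning, there is an efficient algorithm $\mathrm{Inv}$ such that $(\mathrm{Inv}(f(r)),f(r))$ is within total variation distance $\delta$ of $(r,f(r))$.

**Fact 2 (XOR lemma; Levin, 1987; Goldreich et al., 2011).** Let $B$ be a sign and $\beta<1$ a constant. Suppose every efficient $[-1,1]$-valued $h$ has $\mathbb E[Bh(T)]\le\beta$ for all large $n$. Then for $q\le\mathrm{poly}(n)$ independent copies of $(T,B)$, every such $h$ has $\mathbb E[B_1\cdots B_q\,h(T_1,\dots,T_q)]\le\beta^q+\text{negligible}$.

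Theorems 1 and 2 concern only graphs with $\mathbf U_D\neq\emptyset$ in any nontrivial way, since otherwise the policy has no effect on utility. Draw the coins of all mechanisms, and let $U(d)$ be the value of $U$ when $D$ is set to $d$. The observations do not depend on $d$. Put
$$b_d=\frac1{|\mathbf U_D|}\sum_{U\in\mathbf U_D}U(d)\in[0,1].$$
Write $b_\pi$ for $b_d$ at the decision chosen by $\pi$, and likewise for other quantities indexed by $d$. Then $V^\pi_n$ is $|\mathbf U_D|\,\mathbb E[b_\pi]$ plus a term that does not depend on $\pi$.

Suppose $V^{\rm eff}(\mathbf O)>V^{\rm eff}(\mathbf S)$. Choose an efficient $\pi$ with $\limsup V_n^\pi>V^{\rm eff}(\mathbf S)$, and thin so that $V_n^\pi$ converges to this upper limit. A policy on the thinned set extends to the original one. So there is an $\varepsilon\in(0,1]$ such that
$$\mathbb E[b_\pi]\ge\mathbb E[b_\rho]+\varepsilon\quad\text{for every efficient $\rho$ reading $\mathbf S$ and all large $n$.}\tag{1}$$
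Statements of this form survive further thinning.

### A.2 Soundness

Each proof below finds a set $\mathbf S$ of observations that satisfy the relevant criterion and have $V^{\rm eff}(\mathbf S)=V^{\rm eff}(\mathbf O)$. Since $V^{\rm eff}$ is monotone, no $X\notin\mathbf S$ then has an observation incentive.

#### A.2.1 Unrestricted Menus

**Lemma 1 (Resampling).** *Let $\mathbf Y\subseteq\mathbf U_D$. There is a set $\mathbf T$ of observations, each one-way connected to a node of $\mathbf Y$, with the following property. From $\mathbf T$ and fresh coins one can efficiently sample $\tilde{\mathbf O}$, equal to $\mathbf O$ on $\mathbf T$, such that*
$$\big(\tilde{\mathbf O},(U(d))_{U\in\mathbf Y,\,d}\big)\quad\text{and}\quad\big(\mathbf O,(U(d))_{U\in\mathbf Y,\,d}\big)$$
*have the same distribution.*

*Proof.* Let $\mathbf K$ be the least set that contains $\mathbf Y$ and is closed under two rules:

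- (i) parents of members, other than $D$, are members;
- (ii) an observation reached by a private path from a hidden member is a member.

Put $\mathbf T=\mathbf K\cap\mathbf O$.

We claim that every $W\in\mathbf K$ starts a one-way active walk to $\mathbf Y$ whose first edge, if any, points away from $W$ when $W$ is hidden. Nodes of $\mathbf Y$ have the walk of length zero. For rule (i), prepend the edge $W'\to W$. Then $W$ is entered along an arrow, and it becomes a collider only if it is observed. For rule (ii), prepend the reversed private path. The new interior nodes are hidden non-colliders. This proves the claim.

Let $\mathbf N$ be the set of ancestors of $\mathbf O$ outside $\mathbf K$. Every parent of a node $W\in\mathbf N$ lies in $\mathbf N\cup\mathbf T$. Otherwise $W$ has a hidden parent $Z\in\mathbf K$. Follow a directed path from $Z$ through $W$ until it first meets an observation. Rule (ii) puts that observation in $\mathbf K$, and rule (i) then gives $W\in\mathbf K$, a contradiction.

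Hence $\mathbf O$ is an efficient function of $\mathbf T$ and the coins of $\mathbf N$. By rule (i), $\mathbf T$ and all $U(d)$ with $U\in\mathbf Y$ are functions of the coins of $\mathbf K$. Replacing the coins of $\mathbf N$ by fresh ones gives $\tilde{\mathbf O}$ and preserves the joint distribution. ∎

**Proof of Theorem 1(a).** Take $\mathbf Y=\mathbf U_D$. For any efficient $\pi$, the policy $\pi(\tilde{\mathbf O})$ is efficient, reads only $\mathbf T$, and has the same value at every $n$. ∎

**Lemma 2 (Two parties).** *Let $\mathbf T$ be the set of observations d-connected to a node of $\mathbf U_D$. The variables $\mathbf O$ and $(b_d)_d$ can be generated by an efficient two-party protocol with transcript $\mathbf T$, after which Alice knows $\mathbf O$ and Bob can efficiently compute $b_d$ for any given $d$. Moreover, $\mathbb E[b_d\mid\mathbf O]=\mathbb E[b_d\mid\mathbf T]$.*

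*Proof.* Restrict $G-D$ to the ancestors of $\mathbf O\cup\mathbf U_D$. The *family* of a node consists of it and its parents in this graph. The *moral graph* joins any two nodes in a common family. By Lauritzen et al. (1990), $X$ is d-connected to $\mathbf U_D$ given $\mathbf O\setminus\{X\}$ exactly when the moral graph has a path from $X$ to $\mathbf U_D$ avoiding $\mathbf O\setminus\{X\}$.

Let $\mathbf H$ be the set of hidden nodes joined to $\mathbf U_D$ by a moral path of hidden nodes. Then $\mathbf T$ is the set of observations morally adjacent to $\mathbf H$. Every family that meets $\mathbf H$ therefore lies in $\mathbf H\cup\mathbf T$.

Give Bob the nodes whose families meet $\mathbf H$, together with their coins, and give Alice the others. Process the non-descendants of $D$ in topological order. The owner samples each node and announces it if it belongs to $\mathbf T$.

Bob knows the parents he needs, because they lie in $\mathbf H\cup\mathbf T$ and he owns $\mathbf H$. Every node of his outside $\mathbf H$ is announced. Hence Alice knows the parents she needs, and ends up knowing $\mathbf O$. The remaining nodes descend from $D$ and are ancestors of $\mathbf U_D$, so they lie in $\mathbf H$. Bob can evaluate them for any $d$.

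The event that the transcript takes a given value is a condition on Alice's coins together with a condition on Bob's. The two sets of coins are thus independent given $\mathbf T$, which yields the last claim. ∎

**Proof of Theorem 1(c), only if.** Take $\mathbf T$ from Lemma 2, and suppose (1) holds with $\mathbf S=\mathbf T$. Let $f$ map the coins of the ancestors of $\mathbf O$ to $\mathbf T$. Apply Fact 1 with $\delta=\varepsilon/2$. Let $\rho$ run $\mathrm{Inv}$ on $\mathbf T$, compute observations $\mathbf O'$ from the resulting coins, and output $\pi(\mathbf O')$.

Put $\mu_d(\mathbf T)=\mathbb E[b_d\mid\mathbf T]$. Lemma 2 gives $\mathbb E[b_\pi]=\mathbb E[\mu_{\pi(\mathbf O)}(\mathbf T)]$. Since $\rho$ uses only $\mathbf T$ and fresh coins, $\mathbb E[b_\rho]=\mathbb E[\mu_{\pi(\mathbf O')}(\mathbf T)]$. These differ by at most $\varepsilon/2$, contradicting (1). ∎

#### A.2.2 Bounded Menus

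Let $m$ be the number of options.

**Lemma 3 (Forecasting).** *Let $T$ be a random string of polynomial length, $b\in[0,1]$ a jointly distributed variable, and $\eta$ a power of $1/2$. After thinning, there is an efficient deterministic $g$ with values in $[0,1]$ such that every efficient $[-1,1]$-valued $h$ satisfies*
$$\big|\mathbb E[(b-g(T))\,h(T)]\big|\le\eta\quad\text{for all large }n.$$

*Proof.* Start with $g=0$. If some $h$ violates the bound for infinitely many $n$, thin to those $n$. For each of them, fix the sign and coins of $h$ so that $\mathbb E[(b-g)h]>\eta$. Replace $g$ by $g+\eta h$, clipped to $[0,1]$. This lowers $\mathbb E[(b-g)^2]$ by at least $2\eta^2-\eta^2=\eta^2$ at every remaining $n$. The process stops within $\eta^{-2}$ steps, so the final $g$ is efficient. ∎

**Proof of Theorem 2(a), 2 ⇒ 3.** Apply Lemma 1 to the confounded nodes of $\mathbf U_D$, obtaining $\mathbf T$. Split $b_d=b'_d+b''_d$ into the contributions of confounded and unconfounded nodes.

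Let $\mathbf J$ be the set of hidden nodes with a private path to an unconfounded node of $\mathbf U_D$, including those utility nodes themselves. No node of $\mathbf J$ is an ancestor of an observation. If one were, its path to the first observation would be private, and the utility node would be confounded. So the coins of $\mathbf J$ are independent of $\mathbf O$.

Let $\mathbf Q$ be the set of observed parents of $\mathbf J$. Each is d-connected to $\mathbf U_D$ along a directed path. The variable $b''_d$ is an efficient function of $d$, $\mathbf Q$ and the coins of $\mathbf J$. Hence $c_d=\mathbb E[b''_d\mid\mathbf O]$ depends only on $\mathbf Q$. Averaging $n$ simulations gives an efficient estimate $\hat c_d$ with $\mathbb E|\hat c_d-c_d|\to0$.

All nodes of $\mathbf S=\mathbf T\cup\mathbf Q$ are menu-connected. Suppose (1) holds for this $\mathbf S$. Choose $\eta$ with $2m\eta<\varepsilon$, and apply Lemma 3 to each $b'_d$ in turn to obtain forecasts $g_d(\mathbf T)$.

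Let $\sigma$ be any efficient policy reading $\mathbf O$. By Lemma 1,
$$\mathbb E\big[(b'_d-g_d)\,1\{\sigma(\mathbf O)=d\}\big]=\mathbb E\big[(b'_d-g_d)\,1\{\sigma(\tilde{\mathbf O})=d\}\big].$$
The indicator on the right is an efficient randomized function of $\mathbf T$, so both sides are eventually at most $\eta$ in absolute value. Also $\mathbb E[b''_\sigma]=\mathbb E[c_\sigma]$. Summing over $d$ gives, for large $n$,
$$\big|\mathbb E[b_\sigma]-\mathbb E[g_\sigma+c_\sigma]\big|\le m\eta.\tag{2}$$

Let $\rho$ choose an option maximizing $g_d+\hat c_d$. It is efficient and reads only $\mathbf S$. Applying (2) to $\rho$ and to $\pi$,
$$\mathbb E[b_\rho]\ge\mathbb E\big[\max_d(g_d+c_d)\big]-m\eta-o(1)\ge\mathbb E[b_\pi]-2m\eta-o(1).$$
This contradicts (1). ∎

**Proposition 1 (Key agreement from an incentive).** *Let $\mathbf T$ be as in Lemma 2. If the menu is bounded and $V^{\rm eff}(\mathbf O)>V^{\rm eff}(\mathbf T)$, then the protocol of Lemma 2 yields a key agreement with no additional messages.*

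*Proof.* Take $\pi$ and $\varepsilon$ from (1) with $\mathbf S=\mathbf T$. Put $\alpha=\varepsilon/m$ and choose $\eta\le\alpha^2/4$. Obtain forecasts $g_d(\mathbf T)$ of the $b_d$ from Lemma 3, and let $\rho$ maximize $g_d$. For large $n$,
$$\sum_d\mathbb E[(b_d-g_d)1\{\pi=d\}]=\mathbb E[b_\pi-g_\pi]\ge\mathbb E[b_\pi-g_\rho]\ge\mathbb E[b_\pi-b_\rho]-m\eta\ge\varepsilon-m\eta .$$
After thinning, one fixed $d$ contributes at least $\alpha-\eta$ to the sum.

Alice runs $\pi$ on $\mathbf O$ and outputs $A=1$ if it chooses $d$, and $A=-1$ otherwise. Bob uses fresh coins to output a sign $B$ with mean $b_d-g_d$, up to rounding error $2^{-n}$. Lemma 3 with $h=1$ gives $|\mathbb E[b_d-g_d]|\le\eta$, so
$$\mathbb E[AB]\ge2(\alpha-\eta)-\eta-o(1),$$
which is at least $\alpha$ for large $n$. For every efficient $h$, Lemma 3 also gives $\mathbb E[Bh(\mathbf T)]\le\eta+o(1)$, which is at most $\alpha^2/2$ for large $n$. ∎

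Thus, if key agreement does not exist, statement 2 of Theorem 2 implies statement 1.

### A.3 Completeness

**Definition 8 (Registers along a walk).** Take a one-way active walk from $X$ to $U\in\mathbf U_D$, and start it at its last visit to $X$. Its final edge points into $U$. Otherwise, retracing it from $U$ along the arrows would end at a collider or at $X$, giving an observed descendant of $D$. The walk therefore has the form
$$X\dashleftarrow S_0\dashrightarrow C_1\dashleftarrow S_1\dashrightarrow\cdots\dashrightarrow C_k\dashleftarrow S_k\dashrightarrow U.$$
Here dashed arrows are directed paths, the $C_i$ are observed, $k\ge0$, and possibly $S_0=X$. Each *source* $S_i$ has a left leg and a right leg. By Definition 5, **the left legs are private**. The right legs may contain observations.

Fix also a directed path from $D$ to $U$. Give every occurrence of a node on the walk or on this path its own *register*. The value of a node is the concatenation of its registers, and nodes without registers are constant. A source's register holds one message for each of its legs. Interior registers of a leg copy that leg's message, and the path from $D$ copies the decision.

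Prefix every utility node with $n$ zeros, except that $U$ is prefixed with $n$ ones when the decision *wins*. Then $V_n^\pi=\Pr[\text{win}]+O(2^{-n})$.

A policy reading $\mathbf O\setminus\{X\}$ sees at most the registers $C_i$ and the messages on right legs. If the walk is active, it sees only the $C_i$. Each construction below specifies the messages, the $C_i$, and the winning condition.

#### A.3.1 Parities

This is the construction of Everitt et al. (2019). Suppose the walk is active. Each $S_i$ sends a uniform bit $s_i$ along both legs, $C_i=s_{i-1}\oplus s_i$, and a binary decision wins if it equals $s_k$.

With $X$, the agent recovers $s_k$ and always wins. Without $X$, flipping all the $s_i$ preserves its view, so it wins with probability $1/2$. This proves the *if* direction of Theorem 1(c), and 1 ⇒ 2 in Theorem 2(a).

#### A.3.2 Certificate Chains

**Proof of Theorem 1(b).** Let $f$ be one-way. The source $S_0$ draws a uniform input $sk_0$ and sets $vk_0=f(sk_0)$. For $i\ge1$, the source $S_i$ draws independent uniform inputs and sets
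$$sk_i=(r_{i,j,a}),\qquad vk_i=(f(r_{i,j,a})),\qquad 1\le j\le|vk_{i-1}|,\quad a\in\{0,1\}.$$
All lengths are fixed in advance, and are polynomial because $k$ is constant. A *certificate* for a string $v$ under a table of this shape lists, for each $j$, a preimage of the entry $(j,a)$, where $a$ is the $j$th bit of $v$.

Each $S_i$ sends $sk_i$ left and $vk_i$ right. The register $C_i$ holds $vk_{i-1}$ and its certificate under $vk_i$, taken from $sk_i$.

A decision is a tuple $(w,v_0,\dots,v_{k-1},\sigma_1,\dots,\sigma_k)$. The node $U$ sets $v_k=vk_k$. The decision wins if $f(w)=v_0$ and each $\sigma_i$ is a certificate for $v_{i-1}$ under $v_i$.

With $X$, the agent submits $w=sk_0$ and the contents of the $C_i$, and always wins.

Now consider an efficient policy without $X$. The keys $vk_0,\dots,vk_k$ consist of $N=\mathrm{poly}(n)$ entries, each the image of an independent input. Call an entry *unopened* if its input is not placed in any $C_i$. We claim that every winning decision contains a preimage of an unopened entry.

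Let $i$ be least with $v_i=vk_i$. If $i=0$, then $w$ is a preimage of $vk_0$, which is unopened. Otherwise $v_{i-1}$ differs from $vk_{i-1}$ at some position $j$. Then $\sigma_i$ contains a preimage of the entry of $vk_i$ at position $j$ that $C_i$ did not open. This proves the claim.

Given a challenge $y=f(r)$, place $y$ at a uniformly chosen entry and generate the other entries honestly. Abort if the chosen entry must be opened. Otherwise construct the policy's view, run the policy, and search its output for a preimage of $y$. The keys have their true distribution and are independent of the chosen position, so this inverts $f$ with probability at least $\Pr[\text{win}]/N$. Hence $\Pr[\text{win}]$ is negligible. ∎

#### A.3.3 Encryption Chains

**Lemma 4 (Amplification).** *From parallel copies of a key agreement and one further message from Bob, the parties can obtain signs that disagree with negligible probability, such that Bob's sign has negligible correlation with every efficient function of the transcript. In particular, non-interactive key agreement yields public-key encryption.*

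*Proof.* Put $\beta=\alpha^2/2$, $q=\lceil2\log_2n\rceil$ and $t=\lceil n\alpha^{-2q}\rceil$, which is polynomial in $n$.

First, each party multiplies its outputs from $q$ copies. The products have correlation at least $\alpha^q$. By Fact 2, an eavesdropper's correlation with Bob's product is at most $\beta^q$ plus a negligible term.

Second, take $t$ copies $(A_j,B_j)$ of this protocol. Bob draws a uniform sign $\kappa$ and sends every $\kappa B_j$. Alice takes the majority of the $A_j\kappa B_j$. By Hoeffding's inequality, she misses $\kappa$ with probability at most $e^{-t\alpha^{2q}/2}\le e^{-n/2}$.

For secrecy, replace the $B_j$ by independent uniform signs one at a time. A replacement changes the mean of a $[-1,1]$-valued test $\phi(T_j,B_j)$ by
$$\mathbb E\big[B_j\,(\phi(T_j,1)-\phi(T_j,-1))/2\big],$$
which for efficient $\phi$ is at most $\beta^q$ plus a negligible term in absolute value. After all replacements the transcript is independent of $\kappa$. So an eavesdropper's correlation with $\kappa$ is at most $t\beta^q+o(1)\le2/n+o(1)$.

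Third, multiply the signs from $n$ copies of the second protocol. The error is at most $ne^{-n/2}$, and the eavesdropper's correlation is negligible by Fact 2.

In the non-interactive case, let Alice's messages be the public key and her coins the secret key. To encrypt a sign, run Bob with fresh coins, and send his messages along with the product of the plaintext and his final sign. Encrypt strings bit by bit. Decryption fails with negligible probability. Anyone holding the public key can encrypt, so a hybrid over the bits shows that encryptions of equally long strings, chosen independently of the key, are indistinguishable. ∎

**Proof of Theorem 2(b), if.** By Section A.3.1, we may assume that $X$ is one-way connected to a confounded $U$ and is not d-connected to it. Let the hidden node $Z$ have private paths to $U$ and to an observation $O^*$. Then $O^*\ne X$, since otherwise the two paths would form an active walk. Use Definition 8, with additional registers for these two paths.

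- For $i<k$, the source $S_i$ draws an encryption key pair $(sk_i,pk_i)$.
- The source $S_k$ draws Alice's coins $sk_k$ for the non-interactive key agreement, and computes her message $pk_k$.
- Every source sends $sk_i$ left and $pk_i$ right.
- The register $C_i$ holds an encryption of $sk_i$ under $pk_{i-1}$.
- The node $Z$ draws Bob's coins. It sends his message to $O^*$ and his coins to $U$.
- The node $U$ computes Bob's output $B$ from his coins and $pk_k$. The decision is a sign, and wins if it equals $B$.

With $X$, the agent knows $sk_0$ and decrypts $sk_1,\dots,sk_k$ in turn. It reads Bob's message from $O^*$ and outputs $A$. It wins with probability at least $(1+\alpha)/2-o(1)$.

For an efficient policy without $X$, replace the plaintexts of $C_1,\dots,C_k$ by zeros, in that order. When $C_i$ is changed, $sk_{i-1}$ is no longer needed to produce either the policy's view or $B$. Each change therefore alters the winning probability negligibly. At the end, the view can be sampled efficiently from the two messages of the key agreement and independent coins. The policy thus wins with probability at most $(1+\alpha^2/2)/2+o(1)$.

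The gap is at least $\alpha/2-\alpha^2/4>0$ in the limit. ∎

### A.4 Necessity of the Assumptions

**Proof of Theorem 2(b), only if.** In Figure 2, Gender is menu-connected. Suppose it has an observation incentive under a bounded menu. In Lemma 2, $\mathbf H$ consists of Ability and Performance, and $\mathbf T$ of Department and Grades. Alice samples Gender and announces Department. Bob samples Ability and announces Grades. Neither message depends on the other, so Proposition 1 gives a non-interactive key agreement. ∎

**Proof of Theorem 2(c), only if.** Suppose a key agreement with $r$ messages exists. Let an observed root $X$ hold Alice's coins, and a hidden root $Z$ hold Bob's. Let observations $O_1,\dots,O_r$ hold the messages. The parents of $O_j$ are the earlier messages and its sender's root. Let $U$ have parents $Z,O_1,\dots,O_r,D$, and reward the event $D=B$.

With $X$, the agent wins with probability at least $(1+\alpha)/2$. Without $X$, an efficient agent wins with probability at most $(1+\alpha^2/2)/2$ for large $n$.

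Yet $X$ is not d-connected to $U$. An active walk from $X$ enters one of Alice's messages and must leave toward a parent of that message. Every such parent is observed and would be a non-collider. ∎

### A.5 Intervention Incentives

**Proof of Theorem 3.** Fix one of the four cases, and let $\mathbf R$ be its set of requisite observations. Sections A.2 and A.3 established two properties.

- **(P1)** Every parameterization in the class has $V^{\rm eff}(\mathbf O)=V^{\rm eff}(\mathbf R)$.
- **(P2)** Every member of $\mathbf R$ has an observation incentive in some parameterization in the class.

*Only if.* Suppose the reduced graph has no directed path from $X$ to a utility node. Every member of $\mathbf R$ has such a path through $D$. So in $G-D$, the node $X$ is not among the ancestors of $\mathbf R$ or of the utility nodes. An intervention on $X$ therefore leaves unchanged the value of every policy reading $\mathbf R$. The intervened parameterization is again in the class. Applying (P1) before and after the intervention shows that $V^{\rm eff}(\mathbf O)$ is unchanged.

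*If.* Suppose first that a directed path from $X$ to a utility node avoids $D$. Give every node one bit. Let the nodes after $X$ on the path copy their predecessors, and let all other mechanisms, including that of $X$, output zero. Setting $X$ to one increases the value.

Otherwise, let $\mathbf L$ consist of $X$ and its descendants in $G-D$. This set contains no utility node, and it contains some $O\in\mathbf R$. By (P2), choose a parameterization $P$ with an observation incentive for $O$.

Add a flag bit to each node of $\mathbf L$. A node of $\mathbf L\setminus\{X\}$ runs its old mechanism and raises its flag if all its parents in $\mathbf L$ have raised theirs. Otherwise it outputs all zeros. Let $X$ output all zeros.

Now every node of $\mathbf L$ is constant. No mechanism outside $\mathbf L$ reads a node of $\mathbf L$, so the efficient value is
$$V_P^{\rm eff}(\mathbf O\setminus\mathbf L)\le V_P^{\rm eff}(\mathbf O\setminus\{O\})<V_P^{\rm eff}(\mathbf O).$$
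The intervention that restores the old mechanism of $X$ and raises its flag attains $V_P^{\rm eff}(\mathbf O)$. The domain of $D$ is unchanged, so the construction stays in the class. ∎
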